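# Inference for the Optimal Performance of a Black Box Is Easier than Optimization: Sharp Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who tunes $p$ parameters of a noisy black box with $n$ evaluations also wants a confidence interval for the optimal performance. Existing procedures measure the performance near an estimated optimizer, so they inherit the optimization error. For unconstrained, strongly convex objectives of smoothness $\beta>2$, the minimax order of that error is $\Delta=(1\wedge p^2/n)^{(\beta-1)/\beta}$. We prove that the shortest uniformly valid confidence interval has length of order
$$n^{-1/2}+\Delta/\sqrt p+\Delta^{\beta/2}$$
for all $n$ and $p$, with no logarithmic factors. The optimal performance can therefore be known far more precisely than it can be attained. We also prove that a uniform central limit theorem with the variance of an oracle who knows the optimizer is possible if and only if $n/p^{(3\beta-4)/(\beta-2)}\to\infty$. For a Lipschitz Hessian this threshold is $p^5$, whereas evaluating a rate-optimal point requires $p^8$. Our algorithm uses $O(p)$ memory and allows the noise distribution to vary with the input.

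## 1 Introduction

An experimenter who tunes a new system is usually asked which setting to deploy, and also how good the system is at its best. The second answer decides whether further tuning is worthwhile. Both must come from one budget of experiments.

Following Lian et al. (2025), consider a black box that responds to an input $\theta\in\mathbb R^p$ with an independent draw of
$$Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta. \tag{1}$$
Here $\epsilon_\theta$ has mean zero and variance one, and its law may depend on $\theta$. The performance $\mu$ is smooth and strongly convex, with minimizer $\theta^*$. From $n$ adaptively chosen evaluations we want a good input $\hat\theta$ and a confidence interval (CI) for $\mu^*=\mu(\theta^*)$. The benchmark is an oracle who spends all $n$ evaluations at $\theta^*$ and has variance $\sigma^2(\theta^*)/n$.

The optimization task goes back to Kiefer and Wolfowitz (1952), and its minimax rate is now known. For Hölder smoothness $\beta>2$, the minimax order of $\mu(\hat\theta)-\mu^*$ is
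$$\Delta=\bigl(1\wedge p^2/n\bigr)^{(\beta-1)/\beta}. \tag{2}$$
Polyak and Tsybakov (1990) found the power of $n$, and Akhavan et al. (2024) proved the upper bound. The matching lower bound is due to Zhang et al. (2026) and Loginov et al. (2026).

For inference with fixed $p$, Mokkadem and Pelletier (2007) and Belitser et al. (2012) reach the rate $n^{-1/2}$. Wu et al. (2022) obtain a central limit theorem (CLT) with nearly the oracle variance from a four-point design. Lian et al. (2025) obtain online CIs by exponential smoothing. Akhavan et al. (2020) make the dimension explicit, with an error of order $n^{-1/2}+p^2n^{-(\beta-1)/\beta}$. Evaluating a rate-optimal point improves this to $n^{-1/2}+\Delta$, the best bound we are aware of.

All these guarantees rely on the optimization error being small enough to ignore. We ask whether that is necessary. The answer is no: the minimax length of a CI for $\mu^*$ has order
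$$\psi_{n,p}=\frac1{\sqrt n}+\frac{\Delta}{\sqrt p}+\Delta^{\beta/2}. \tag{3}$$

Optimal values are known to be easier to estimate than optimal policies in some linear bandit models (Kong et al., 2020; Lee et al., 2023; see also arXiv:2612.11476). Our problem is nonparametric, the available gradient estimates are biased, and the budget may be too small to learn the Hessian. We draw on higher-order bias correction for functionals (Bickel and Ritov, 1988; Robins et al., 2008; Koltchinskii, 2022) and on multilevel and multi-index Monte Carlo (Giles, 2008; Haji-Ali et al., 2016).

Our contributions are the following.

- We give an algorithm that simultaneously attains (2) for optimization and (3) for inference, for all $n$, $p$ and $\beta>2$ (Theorem 1).
- We prove that no adaptive method improves on (3) (Theorem 3).
- We prove that a uniform CLT with the oracle variance is possible exactly when $n\gg p^{(3\beta-4)/(\beta-2)}$, and we bound the coverage error of the studentized CI (Theorems 2 and 4).
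- As a tool, we construct a gradient estimator whose noise is an isotropic Gaussian of known variance, up to a relative error $O(p^{-1/2})$, under any noise laws with bounded third moments (Lemma 1).

Section 2 presents the algorithm and Section 3 its guarantees. Section 4 gives the lower bounds and a comparison with earlier methods. Section 5 concludes. All proofs are in the appendices.

## 2 Algorithm

The algorithm finds a point $\hat\theta$, estimates its optimality gap $G=\mu(\hat\theta)-\mu^*$, and subtracts that estimate from the average output at $\hat\theta$.

Let $\ell=\lceil\beta\rceil-1$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear form, and $\Pi_R$ for projection onto the centered ball of radius $R$. The class constants $\lambda,L,\bar\sigma,\underline\sigma$ are defined in Section 3. The positive constants $c,c_1,C,C_1,C_2,\bar v,h_0,\gamma_0$ depend only on these and on $\beta$, never on $n$ or $p$.

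### 2.1 Algorithm description

**Smoothed values and gradients.** Let $U\sim\mathcal N(0,I/p)$ and $\varpi_i=(-1)^{i-1}\binom{\ell+1}{i}$. Define
$$\mu_s(x)=\sum_{i=1}^{\ell+1}\varpi_i\,\mathsf E\,\mu(x+isU). \tag{4}$$
With batch size $M$, we estimate $\mu_s(x)$ by averaging $M$ independent copies of $\sum_i\varpi_iY(x+isU)$.

For the gradient, draw independent copies $U_0,\dots,U_M$ of $U$ and independent $W_t\sim\mathrm{Uniform}[-\frac12,\frac12]$. Put $d_t=Y(x+sU_t)-Y(x)+W_t$ and $S=M^{-1}\sum_{t=1}^Md_t^2$. For a sufficiently large constant $\bar v$, set
$$g(x,s)=\frac{p}{sM}\sum_{t=1}^Md_tU_t+\frac{p}{s\sqrt M}\sqrt{(\bar v-S)_+}\;U_0. \tag{5}$$
We estimate $\nabla\mu_s(x)$ by $\widehat\nabla\mu_s(x)=\sum_i\varpi_i\,g(x,is)$. Every call uses fresh evaluations.

**Optimization.** Let $q=1-\lambda/(4L)$, and let $K(s)$ be the least integer with $q^{K(s)}\le s^{\beta^2}$. Given a budget fraction $\gamma$, put $h_1=(p^2/(\gamma n))^{1/(2\beta)}$. Start from $x_{K(h_1)}=0$ and count downward:
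$$x_{i-1}=\Pi_1\bigl[x_i-L^{-1}\widehat\nabla\mu_{h_1}(x_i)\bigr],\qquad\text{batch size }\lceil\gamma n/i^2\rceil. \tag{6}$$
The recommended input is $\hat\theta=x_0$.

**Rescaling.** Set
$$m=\gamma^2n,\quad h=(p^2/m)^{1/(2\beta)},\quad r=h^{\beta-1},\quad\delta=h^{\beta-2},\quad J=\lfloor\log_2(1/\delta)\rfloor. \tag{7}$$
For $0\le j\le J$ define
$$F(z)=r^{-2}\mu(\hat\theta+rz),\qquad F_j(z)=r^{-2}\mu_{2^{-j}h}(\hat\theta+rz),\qquad f_j=F_j-F_{j-1},$$
with $F_{-1}=0$. Their values and gradients are estimated by rescaling the estimators above.

Let $\mathsf c_{-\ell},\dots,\mathsf c_\ell$ be central difference weights, so that $\mathsf c_{-i}=-\mathsf c_i$ and $\sum_i\mathsf c_i\,i^t=\mathbf 1\{t=1\}$ for $0\le t\le\ell$. For a scalar or vector function $\Psi$, put
$$\mathsf D^k\Psi[z_1,\dots,z_k]=\sum_{i_1,\dots,i_k}\mathsf c_{i_1}\cdots\mathsf c_{i_k}\Psi(i_1z_1+\dots+i_kz_k),\qquad\mathsf D^0\Psi=\Psi(0). \tag{8}$$
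This expression is odd in each argument. It equals the derivative $D^k\Psi(0)[z_1,\dots,z_k]$ when $\Psi$ is a polynomial of degree at most $\ell$. We write $\widehat{\mathsf D}^k$ when each value of $\Psi$ is replaced by its estimate.

**Expansion of the gap.** Let $H=\nabla^2F_0(0)$, $A_2=\nabla^2(F_J-F_0)(0)$, and $A_k=D^kF_J(0)$ for $k\ne2$. Define
$$Q(z)=\sum_{k=1}^\ell\frac{A_k[z,\dots,z]}{k!},\qquad P(z)=\tfrac12z^{\mathsf T}Hz+Q(z),\qquad z_0=0,\quad z_{i+1}=-H^{-1}\nabla Q(z_i). \tag{9}$$
Lemma 2 shows that $-r^2P(z_\ell)$ approximates $G$.

Multiplying out writes $P(z_\ell)$ as a finite linear combination of contractions over trees. Each tree has at least two vertices, a vertex of degree $k$ carries $A_k$, and each edge carries $H^{-1}$. The trees and their coefficients depend only on $\ell$. For example, when $\beta=3$,
$$P(z_2)=-\tfrac12A_1^{\mathsf T}H^{-1}A_1+\tfrac12A_1^{\mathsf T}H^{-1}A_2H^{-1}A_1+\cdots,$$
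and the omitted terms contain $A_2$ at least twice.

We split each tree into *terms*. A term $T$ has a root of degree $k$ carrying $D^k\Psi(0)$ for a *root function* $\Psi$. Every other vertex $v$, of degree $k_v$, has a label $j_v\in\{0,\dots,J\}$ and carries $D^{k_v}f_{j_v}(0)$.

- The single-edge tree has one term for each label $j$, with $\Psi=2F_J-F_j-F_{j-1}$.
- In a larger tree, fix any root of degree $k\ge2$. Take $\Psi=F_J-F_0$ if $k=2$, and $\Psi=F_J$ otherwise. There is one term for each labeling in which the non-root vertices of degree two have nonzero labels.

By multilinearity and the symmetry of $H$, the contractions $\langle T\rangle$ of the terms of a tree add up to the contraction of that tree. Hence $P(z_\ell)=\sum_T\pi_T\langle T\rangle$, with known bounded coefficients $\pi_T$.

Fix $\vartheta$ and define $\eta$ by
$$\max\Bigl\{\frac12,\frac{\beta-2}{\beta-1}\Bigr\}<\vartheta<\frac{\beta-1}{\beta},\qquad\eta=\frac{\beta-1-\vartheta\beta}{2\beta}.$$
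For a term with $V$ vertices, put $N=2^{\sum_vj_v}$ and $\varrho=(1+\log_2N)^V$. The term is *retained* if $N\le\delta^{-\vartheta}$ and at most $\ell+1$ of its labels are nonzero.

**Estimating a retained term.** Messages $X_v\in\mathbb R^p$ pass from the leaves to the root. Let $X_{\mathrm{ch}(v)}$ be the list of messages from the children of $v$. A non-root vertex first computes
$$y=\Pi_{C_1\varrho}\Bigl[2^{-j_v}\,\widehat{\mathsf D}^{k_v-1}(\nabla f_{j_v})[X_{\mathrm{ch}(v)}]\Bigr],\qquad\text{batch size }\lceil m/\varrho^2\rceil. \tag{10}$$
It then solves $Hw=y$ approximately. With $R_i=C_2\varrho\,(i+(1-q)^{-1})$ and $w_{K(h)}=0$, it runs
$$w_{i-1}=\Pi_{R_{i-1}}\Bigl[w_i-\frac{\widehat{\mathsf D}^1(\nabla F_0)[w_i]-y}{2L}\Bigr],\qquad\text{batch size }\lceil m/(i\varrho)^2\rceil, \tag{11}$$
and sends $X_v=w_0/R_0$. The constants $C_1,C_2$ are chosen in Lemma 3.

Let $b=\delta^{-\eta}$ if $p\delta^\beta\le1$, and $b=\delta^\eta$ otherwise. Put $a=bN$. The root receives $X_1,\dots,X_k$ and returns
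$$\widehat T=NR_0^{V-1}a^{-k}\,\widehat{\mathsf D}^k\Psi[aX_1,\dots,aX_k],\qquad\text{batch size }\lceil m/\varrho^2\rceil. \tag{12}$$

> **Algorithm 1.** *Input:* budget $n$ and fraction $\gamma\in(0,\gamma_0]$.
>
> 1. If $h>h_0$, set $\hat\theta=0$ and $\widehat G=0$, and go to step 4.
> 2. Compute $\hat\theta$ by (6).
> 3. Compute $\widehat G=-r^2\sum_{T\text{ retained}}\pi_T\widehat T$.
> 4. Spend the remaining budget at $\hat\theta$. Let $\bar y$ and $\hat\sigma^2$ be the empirical mean and variance of these outputs.
>
> *Output:* $\hat\theta$, $\ \hat\mu=\bar y-\widehat G$, and $\hat\sigma$.

No matrix or tensor is formed, and no past output is stored. The algorithm needs $O(p)$ memory and $O(p)$ operations per evaluation.

### 2.2 On the estimators

This subsection gives intuition only.

**Why a factor $\sqrt p$ can be gained.** The gap is about $\frac12\mathsf g^{\mathsf T}H^{-1}\mathsf g$, where $\mathsf g=\nabla\mu(\hat\theta)$ has norm of order $\sqrt\Delta$. The noise in an estimate $\hat{\mathsf g}$ is as large as $\mathsf g$, but it is spread over $p$ directions. Thus $\mathsf g^{\mathsf T}H^{-1}\hat{\mathsf g}$ fluctuates by only $\Delta/\sqrt p$. This quantity is a single directional derivative, which is cheap to measure.

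**Why several radii are needed.** The smoothing bias of $\hat{\mathsf g}$ is also as large as $\mathsf g$. At radius $2^{-j}h$ the noise grows by $2^j$, while the unresolved part of the gradient shrinks by $2^{-j(\beta-1)}$. The single-edge terms pair each noisy component only with that unresolved part. The products are summable because $\beta>2$.

**Why the messages should be Gaussian.** A message with a large label is almost pure noise, and a Taylor bound on the bias of (12) is too crude. However, (8) is odd in each argument, so symmetric noise alone causes no bias. Estimator (5) supplies this symmetry, and also concentration, without any such assumption on $\epsilon_\theta$.

## 3 Convergence Analysis

Fix $\beta>2$, $0<\lambda<L$ and $\bar\sigma\ge2\underline\sigma>0$.

**Assumptions.**

- **A1.** $\mu\in C^\ell(\mathbb R^p)$, $\nabla^2\mu\succeq\lambda I$, and $\|D^k\mu\|\le L$ for $2\le k\le\ell$. Moreover $\|D^\ell\mu(x)-D^\ell\mu(x')\|\le L\|x-x'\|^{\beta-\ell}$ and $\|\theta^*\|\le1$.
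- **A2.** $\mathsf E|Y(\theta)-\mu(\theta)|^3\le\bar\sigma^3$ for all $\theta$.
- **A3.** $\sigma(\cdot)$ is $L$-Lipschitz and bounded below by $\underline\sigma$.

**Remark 1.** Up to constants, A1 describes the class for which (2) is the minimax rate. The case $\beta=3$ corresponds to the smoothness in Wu et al. (2022) and Lian et al. (2025). Those papers use a compact parameter set, whereas we allow evaluations anywhere in $\mathbb R^p$. A3 is used only in Theorem 2.

The first proposition recovers the known optimization rate and is included for completeness.

**Proposition 1.** *Under A1–A2, if $h_1\le h_0$, recursion (6) uses at most $C\gamma n$ evaluations, and $\mathsf E\|\hat\theta-\theta^*\|^2\le Ch_1^{2\beta-2}$.*

### 3.1 Accuracy of the performance estimator

The main step is that a gap of order $r^2$ can be estimated with an error much smaller than $r^2$.

**Proposition 2.** *Under A1–A2, if $h\le h_0$, step 3 uses at most $Cm$ evaluations. On the event $\|\hat\theta-\theta^*\|\le r$,*
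$$\mathsf E\bigl[\,|\widehat G-G|\ \big|\ \hat\theta\,\bigr]\le C\Bigl(\frac{r^2}{\sqrt p}+r^\beta+\frac{\delta^{\eta/2}}{\sqrt m}\Bigr).$$

We choose $\gamma_0<1$ so that steps 2 and 3 use at most half of the budget.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $\gamma$ and $C_\alpha$, independent of $n$ and $p$, with the following property. For all $n,p\ge1$ and every black box satisfying A1–A2, with probability at least $1-\alpha$,*
$$\mu(\hat\theta)-\mu^*\le C_\alpha\Delta\qquad\text{and}\qquad|\hat\mu-\mu^*|\le C_\alpha\psi_{n,p}.$$

Thus $\hat\mu\pm C_\alpha\psi_{n,p}$ is a finite-sample CI. The proofs are in Appendices C.1–C.3.

### 3.2 Central limit theorem with the oracle variance

Let $\Phi$ be the standard normal distribution function, and put
$$\zeta=p^{(3\beta-4)/(\beta-2)}/n.$$

**Theorem 2.** *There is $c_1>0$ such that, under A1–A3, whenever $\zeta^{c_1}\le\gamma\le\gamma_0$,*
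$$\sup_z\Bigl|\mathsf P\Bigl\{\frac{\sqrt n(\hat\mu-\mu^*)}{\hat\sigma}\le z\Bigr\}-\Phi(z)\Bigr|\le C\sqrt\gamma.$$
*The same bound holds with $\sigma(\theta^*)$ in place of $\hat\sigma$.*

The proof is in Appendix C.4.

**Remark 2.** If $\zeta\to0$ and $\gamma=\zeta^{c_1}$, the interval $\hat\mu\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has the oracle's asymptotic length and coverage error $O(\zeta^{c_1/2})$. One may instead let $\gamma\to0$ arbitrarily slowly. The oracle CLT still holds, and the optimization error is $O_{\mathsf P}(\Delta/\gamma)$.

## 4 Comparative Analysis

### 4.1 Limits for every method

A *method* is any randomized, adaptive rule that makes $n$ evaluations and returns $\hat\theta$ and $\hat\mu$. In this subsection the noise is $\mathcal N(0,\sigma^2)$ with a known constant $\sigma>0$, on which constants may depend. The choice $\sigma=\underline\sigma$ satisfies A2–A3.

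**Theorem 3.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following hold for all $n,p\ge1$ and every method.*

*(i) For some $\mu$ satisfying A1, $\ \mathsf P\{|\hat\mu-\mu^*|\le c_\alpha\psi_{n,p}\}<1-\alpha$.*

*(ii) For some $\mu$ satisfying A1, with probability at least $1-2(n+1)e^{-p/32}$, the point $\hat\theta$ and all evaluated points have optimality gap at least $c\Delta$.*

**Theorem 4.** *Let $n\to\infty$ and $p=p_n$. Suppose some sequence of methods satisfies $\sqrt n(\hat\mu-\mu^*)\Rightarrow\mathcal N(0,\sigma^2)$ uniformly over A1. Then $\zeta\to0$.*

Both are proved in Appendix C.5. Theorems 1 and 3(i) identify (3) as the minimax rate. Theorems 2 and 4 show that $\zeta\to0$ is necessary and sufficient for oracle inference.

### 4.2 Summary

Put $n_1=p^{2+\beta/((\beta-1)(\beta-2))}$ and $n_2=p^{2+\beta/(\beta-2)}$. The rate (3) is constant for $n\le p^2$. It has order $\Delta^{\beta/2}$ for $p^2\le n\le n_1$, order $\Delta/\sqrt p$ for $n_1\le n\le n_2$, and order $n^{-1/2}$ beyond $n_2$.

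**Table 1.** Error in excess of $n^{-1/2}$, and the budget beyond which it is negligible.

| Method | Excess error, $\beta=3$ | Budget, $\beta=3$ | Budget, general $\beta$ |
|---|---|---|---|
| Bound of Akhavan et al. (2020) | $p^2n^{-2/3}$ | $p^{12}$ | $p^{4\beta/(\beta-2)}$ |
| Evaluating a rate-optimal point | $p^{4/3}n^{-2/3}$ | $p^8$ | $p^{(4\beta-4)/(\beta-2)}$ |
| Algorithm 1 (optimal) | $p^{5/6}n^{-2/3}+p^2/n$ | $p^5$ | $p^{(3\beta-4)/(\beta-2)}$ |

Better optimization or different averaging cannot improve the second row. When $n$ is polynomial in $p$ and $p$ is large, Theorem 3(ii) shows that every fixed convex combination of outputs has worst-case bias at least $c\Delta$. This includes running averages and exponential smoothing.

## 5 Conclusion

We have determined how accurately the optimal performance of a smooth, strongly convex black box can be inferred, and exactly when not knowing the optimizer costs nothing asymptotically. In high dimension, estimating the remaining optimality gap is polynomially cheaper than closing it.

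The results concern rates and thresholds. Algorithm 1 needs the horizon and the class constants, its numerical constants may be large, and we report no experiments. We leave open adaptation to unknown $\beta$ and the sharp dependence on $L/\lambda$.

## Appendix A. A nearly Gaussian gradient estimator

We say that a routine *returns $x$ with noise $(s,t)$* if, on an enlarged probability space and conditionally on everything before the call, its output is $x+\xi+e$, where:

- $\xi$ is centered Gaussian, with a nonrandom covariance $\preceq s^2I/p$;
- $\mathsf E\|e\|^2\le t^2$.

The Gaussian parts of successive calls are then independent. The remainder $e$ may depend on $\xi$. We repeatedly use that every moment of $\|U\|$ is bounded uniformly in $p$.

**Lemma 1.** *Assume A1–A2, $\|x-\theta^*\|\le2$, $s\le1$ and $M\ge p^2$. Then $\widehat\nabla\mu_s(x)$ returns $\nabla\mu_s(x)$ with noise $(s',s'/\sqrt p)$, where $s'=Cp/(s\sqrt M)$. The estimate of $\mu_s(x)$ is unbiased and has variance at most $C/M$.*

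*Proof.* The last claim follows from A2 and $0\le\mu(x')-\mu^*\le L\|x'-\theta^*\|^2/2$. For the first, it suffices to treat one estimator $g(x,s)$ with $s\le\ell+1$. The same bounds give $\mathsf E|d_t|^3\le C$. Choose $\bar v$ so that $\mathsf Ed_t^2\le\bar v-1$ throughout the class. Gaussian integration by parts gives
$$\mathsf E[d_tU_t]=(s/p)\,\nabla\mathsf E\mu(x+sU).$$

Because of $W_t$, the conditional density of $d_t$ given $U_t$ is at most one. Let $\mathsf q$ be its marginal density. By Bayes' formula, the law of $U_t$ given $d_t=d$ has density at most $1/\mathsf q(d)$ with respect to $\mathcal N(0,I/p)$.

Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance of a law from $\mathcal N(0,I/p)$ is at most $2/p$ times its relative entropy. Choosing optimal couplings measurably in $d$, and independently over $t$, we obtain $U_t'\sim\mathcal N(0,I/p)$, independent of $d_t$, with
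$$\mathsf E\bigl[\|U_t-U_t'\|^2\mid d_t\bigr]\le\frac2p\log\frac1{\mathsf q(d_t)}.$$
Since $\log(1/\mathsf q(d))\le4|d|+(1+|d|)^{-4}/\mathsf q(d)$,
$$\mathsf E\bigl[d_t^2\|U_t-U_t'\|^2\bigr]\le\frac2p\Bigl(4\,\mathsf E|d_t|^3+\int\frac{u^2\,du}{(1+|u|)^4}\Bigr)\le\frac Cp.$$

Now $(s\sqrt M/p)\{g(x,s)-\nabla\mathsf E\mu(x+sU)\}$ equals
$$\frac1{\sqrt M}\sum_t\bigl\{d_t(U_t-U_t')-\mathsf E[d_tU_t]\bigr\}+\Bigl\{\frac1{\sqrt M}\sum_td_tU_t'+\sqrt{(\bar v-S)_+}\,U_0\Bigr\}.$$
The first sum has independent centered terms, so its second moment is at most $C/p$. Conditioning on $d_1,\dots,d_M$ shows that the second part equals $\sqrt{\bar v\vee S}\,Z$, where $Z\sim\mathcal N(0,I/p)$ is independent of $S$. Finally,
$$\mathsf E\bigl(\sqrt{\bar v\vee S}-\sqrt{\bar v}\bigr)^2\le\mathsf E(S-\bar v)_+\le\mathsf E|S-\mathsf ES|^{3/2}\le CM^{-1/2}\le C/p.$$
The third step is the inequality of von Bahr and Esseen (1965): $\mathsf E|\sum X_t|^{3/2}\le2\sum\mathsf E|X_t|^{3/2}$ for independent centered $X_t$. So $\sqrt{\bar v}\,Z$ serves as the Gaussian part. ∎

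Projection preserves this structure:

**(P)** *If a routine returns $x$ with noise $(s,t)$ and $\|x\|+s\le R$, then its projection by $\Pi_R$ returns $x$ with noise $(s,t+s/\sqrt p)$.*

To see this, write $\xi=\Gamma Z$ with $\|\Gamma\|\le s$ and $Z\sim\mathcal N(0,I/p)$. The distance from $x+\xi$ to the ball is at most $s(\|Z\|-1)_+$, and $\mathsf E(\|Z\|-1)_+^2\le\mathsf{Var}\|Z\|\le1/p$. The claim follows because $\Pi_R$ is nonexpansive.

## Appendix B. Auxiliary lemmas

Throughout this appendix, assume A1–A2, condition on $\hat\theta$, and suppose $\|\hat\theta-\theta^*\|\le r$ and $h\le h_0$. Put
$$\kappa=\delta^{\beta-1}=r^{\beta-2},\qquad\nu=\frac1{p\delta}=\frac1{r^2\sqrt m},\qquad\varepsilon=p^{-1/2}+\kappa.$$

For retained terms, $\varrho$, $K(h)$ and $R_i$ are bounded by powers of $\log(1/h)$, as is the number of such terms. Also $a\le1/\delta$, because $\eta<1-\vartheta$. Hence, for small $h_0$, every estimate is requested within distance 2 of $\theta^*$, and every batch size is at least $p^2$ before rounding. Lemma 1 therefore applies. With batch size $\lceil m/\varrho^2\rceil$, the estimate of $F_j(z)$ has standard deviation at most $C\varrho\nu$, and that of $\nabla F_j(z)$ has noise $(C2^j\varrho,\,C2^j\varrho/\sqrt p)$.

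The weights in (4) satisfy $\sum\varpi_i=1$ and $\sum\varpi_ii^t=0$ for $1\le t\le\ell$. Taylor's theorem thus gives $\|D^k(\mu_s-\mu)\|\le Cs^{\beta-k}$ for $0\le k\le\ell$. After rescaling,
$$\|D^k(F_j-F)\|\le C\delta^{k-1}2^{-j(\beta-k)}. \tag{B.1}$$
The right side is at most $C\kappa$ when $j=J$. Taking $j=0$ shows that $\frac\lambda2I\preceq H\preceq2LI$ for small $h_0$.

The $\ell$th derivatives of $F$, $F_j$, $f_j$ and the root functions have Hölder constant at most $C\kappa$. So the remainder $\mathsf R$ of any of these functions, after subtracting its Taylor polynomial of degree $\ell$ at zero, satisfies
$$\|D^i\mathsf R(z)\|\le C\kappa\|z\|^{\beta-i},\qquad0\le i\le\ell. \tag{B.2}$$

We also have $\|\nabla F(0)\|\le L$, $\ \|D^kF_j\|\le Cr^{k-2}$ for $k\ge2$, $\ r\le\delta$ and $2^J\delta\le1$. With (B.1), these give, for $1\le k\le\ell$ and $1\le j\le J$,
$$\|D^kf_0(0)\|\le C\delta^{(k-2)_+},\qquad\|D^kf_j(0)\|\le C\delta^{k-1}2^{-j(\beta-k)}\le C2^{-j(\beta-1)}. \tag{B.3}$$
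At the root they give
$$\|D^k\Psi(0)\|\le\begin{cases}CN^{1-\beta},&k=1,\\ C\delta^{1\vee(k-2)},&k\ge2.\end{cases} \tag{B.4}$$

**Lemma 2.** $\ \bigl|G/r^2+\sum_{T\text{ retained}}\pi_T\langle T\rangle\bigr|\le C\kappa$.

*Proof.* Let $z^*$ minimize $F$. Then $\|z^*\|\le1$ and $G/r^2=F(0)-F(z^*)$. The function $P$ is the Taylor polynomial of $F_J-F_J(0)$. By (B.1) and (B.2),
$$|P(z^*)+G/r^2|\le C\kappa,\qquad\|\nabla P(z^*)\|\le C\kappa.$$

We have $\|A_1\|\le C$, and $\|A_k\|\le C\delta$ for $k\ge2$. For small $h_0$, the map $z\mapsto-H^{-1}\nabla Q(z)$ therefore sends a fixed ball containing $0$ and $z^*$ into itself, with Lipschitz constant $C\delta\le\frac12$. It moves $z^*$ by at most $C\kappa$. Since $\ell\ge\beta-1$,
$$\|z_\ell-z^*\|\le C(\delta^\ell+\kappa)\le C\kappa,\qquad\text{so}\qquad|P(z_\ell)+G/r^2|\le C\kappa.$$

It remains to bound the discarded terms. A tree with $V$ vertices has at most $(1+s)^{V-1}$ labelings with $N=2^s$.

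- *Single-edge terms with $N>\delta^{-\vartheta}$.* Here $|\langle T\rangle|\le CN^{-2(\beta-1)}$. The sum is at most $C\kappa$, because $\vartheta>\frac12$.
- *Other terms with $N>\delta^{-\vartheta}$.* Here $|\langle T\rangle|\le C\delta N^{1-\beta}$. The sum is at most $C\kappa$, because $1+\vartheta(\beta-1)>\beta-1$ and the strict inequality absorbs the logarithms.
- *Terms with $\iota\ge\ell+2$ nonzero labels.* By (B.3) and (B.4), each vertex contributes at most $C\delta^{k_v-2}$, and a nonzero label gives a further factor $\delta\,2^{-j_v(\beta-\ell)}$. In a tree, $\sum_v(k_v-2)=-2$. Hence $|\langle T\rangle|\le C\delta^{\iota-2}N^{\ell-\beta}\le C\kappa N^{\ell-\beta}$, and the sum is at most $C\kappa$. ∎

**Lemma 3.** *For suitable $C_1,C_2$, the messages of a retained term satisfy $\|X_v\|\le1$ and*
$$X_v=B_v[X_{\mathrm{ch}(v)}]+\xi_v+e_v,\qquad B_v[x]=2^{-j_v}R_0^{-1}H^{-1}D^{k_v}f_{j_v}(0)[x,\cdot\,].$$
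*Here $\|B_v\|\le C2^{-j_v\beta}$ and $\|e_v\|_{L^2}\le C\varrho^\beta\varepsilon$. The $\xi_v$ are independent centered Gaussians with covariances $\preceq CI/p$.*

*Proof.* The bound on $B_v$ follows from (B.3), and $\|X_v\|\le1$ holds by construction.

The operator (8) is exact on the Taylor polynomial of $\nabla f_{j_v}$. By (B.2), Lemma 1 and (P), for $C_1$ large enough, step (10) returns $2^{-j_v}D^{k_v}f_{j_v}(0)[X_{\mathrm{ch}(v)},\cdot\,]$ with noise $(C\varrho,C\varrho\varepsilon)$.

Let $\mathsf M=I-H/(2L)$, so that $\|\mathsf M\|\le q$. In the same way, the bracket in (11) returns $\mathsf Mw_i+y/(2L)$ with noise
$$\bigl(Ci\varrho,\ \ Ci\varrho/\sqrt p+C\kappa R_i^{\beta-1}\bigr),$$
where $C$ does not depend on $C_2$. Since $R_{i-1}-qR_i=C_2(1-q)i\varrho$ and $\|y\|\le C_1\varrho$, property (P) applies once $C_2$ is large enough. Thus
$$w_{i-1}-H^{-1}y=\mathsf M(w_i-H^{-1}y)+\xi^{(i)}+e^{(i)}.$$
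Here $\xi^{(i)}$ is a fresh Gaussian with covariance $\preceq C(i\varrho)^2I/p$, and $\|e^{(i)}\|_{L^2}\le C(i\varrho)^\beta\varepsilon$.

Unroll this recursion, using $\sum_iq^ii^\beta<\infty$ and $q^{K(h)}\le\kappa$. It follows that (11) returns $H^{-1}y$ with noise $(C\varrho,C\varrho^\beta\varepsilon)$. Substitute the decomposition of $y$ and divide by $R_0$, which has order $\varrho$. ∎

**Lemma 4.** *For a retained term whose root has degree $k$,*
$$\mathsf E|\widehat T-\langle T\rangle|\le C\varrho^C\Bigl(\varepsilon N^{2-\beta}\mathbf 1\{k=1\}+\varepsilon\delta^{\eta(\beta-\ell)}+\nu\delta^\eta\Bigr).$$

*Proof.* For $x=(x_1,\dots,x_k)$, write
$$\mathcal W(x)=a^{-k}\mathsf D^k\Psi[ax]=D^k\Psi(0)[x]+\mathcal R(x).$$
The function $\mathcal R$ is odd in each $x_i$. By (B.2), it and its derivatives up to order $\ell$ are bounded by $C\kappa a^{\beta-k}(1+\|x\|)^\beta$. Consequently
$$\|\nabla\mathcal W(x)\|\le C\Lambda(1+\|x\|)^\beta,\qquad\Lambda=\|D^k\Psi(0)\|+\kappa a^{\beta-k}.$$

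Define ideal messages by $X_v^\circ=B_v[X^\circ_{\mathrm{ch}(v)}]+\xi_v$. Let $X$ and $X^\circ$ be the actual and ideal inputs of the root, and put $S_T=NR_0^{V-1}\le C\varrho^CN$. Ideal messages from different subtrees are independent, so multilinearity gives
$$S_T\,\mathsf E\,D^k\Psi(0)[X^\circ]=\langle T\rangle.$$
Therefore
$$\frac{\widehat T-\langle T\rangle}{S_T}=\Bigl\{\frac{\widehat T}{S_T}-\mathcal W(X)\Bigr\}+\bigl\{\mathcal W(X)-\mathsf E\mathcal W(X^\circ)\bigr\}+\mathsf E\mathcal R(X^\circ). \tag{B.5}$$

*Step 1: evaluation noise.* By Lemma 1, the first part of (B.5) has $L^1$ norm at most $C\varrho\nu a^{-k}$.

*Step 2: fluctuation.* Put $\Xi=1+\sum_v\|\xi_v\|$, all of whose moments are bounded. Induction from the leaves, using $\|X_v\|\le1$, gives
$$\|X_v^\circ\|\le C\Xi^C,\qquad\|X_v-X_v^\circ\|\le C\Xi^C\sum_u\|e_u\|.$$
By Cauchy–Schwarz, $\mathsf E|\mathcal W(X)-\mathcal W(X^\circ)|\le C\varrho^\beta\varepsilon\Lambda$.

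As a function of $(\xi_v)$, the variable $\mathcal W(X^\circ)$ has gradient of norm at most $C\Lambda\Xi^C$. The Gaussian Poincaré inequality bounds its variance by $C\Lambda^2/p$. So the second part of (B.5) has $L^1$ norm at most $C\varrho^\beta\varepsilon\Lambda$.

*Step 3: bias.* Let $\mathcal U$ be the set of vertices with nonzero labels. If it has $\ell+1$ elements, remove one with the smallest label, so that $|\mathcal U|\le\ell$. For $t\in[0,1]^{\mathcal U}$, define $X^\circ(t)$ by replacing $B_v$ with $t_vB_v$ for $v\in\mathcal U$. Let $\Theta(t)=\mathsf E\mathcal R(X^\circ(t))$.

Suppose $t_v=0$. Change the sign of $\xi_v$, and of $\xi_u$ for every non-root ancestor $u$ of $v$. This preserves the joint law of the Gaussians. It negates one input of the root and leaves the others unchanged. Since $\mathcal R$ is odd in that input, $\Theta(t)=0$.

Thus $\Theta$ vanishes on every coordinate face through the origin, and
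$$\mathsf E\mathcal R(X^\circ)=\Theta(1,\dots,1)=\int_{[0,1]^{\mathcal U}}\Bigl(\prod_{v\in\mathcal U}\partial_{t_v}\Bigr)\Theta(t)\,dt.$$
The messages are affine in each $t_v$. Their mixed derivative over a subset $\mathcal U'$ has norm at most $C\Xi^C\prod_{v\in\mathcal U'}\|B_v\|$. The chain rule uses at most $\ell$ derivatives of $\mathcal R$, so
$$|\mathsf E\mathcal R(X^\circ)|\le C\kappa a^{\beta-k}\prod_{v\in\mathcal U}2^{-j_v\beta}.$$
When $\mathcal U$ is empty, this is just the bound on $\mathcal R$.

The product equals $N^{-\beta}$ if $k=1$. Otherwise it is at most $N^{-\beta\ell/(\ell+1)}\le N^{1-\beta}$, since $\beta\le\ell+1$. In both cases, $a=bN$ gives
$$N|\mathsf E\mathcal R(X^\circ)|\le C\kappa b^{\beta-k}.$$

*Step 4: collecting the bounds.* We have shown that
$$\mathsf E|\widehat T-\langle T\rangle|\le C\varrho^C\bigl(\varepsilon N\Lambda+\nu b^{-k}+\kappa b^{\beta-k}\bigr).$$
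Since $N\le\delta^{-\vartheta}$, we have $\delta N\le\delta^\eta$ and $\kappa N^\beta\le\delta^{2\beta\eta}$. Together with (B.4) and $b^{\beta-k}\le\delta^{-\beta\eta}$, these yield
$$N\Lambda\le C\bigl(N^{2-\beta}\mathbf 1\{k=1\}+\delta^\eta\bigr).$$

Next, $\vartheta>\frac12$ implies $2\beta\eta<(\beta-2)/2$. Hence
$$\nu\wedge\kappa\le\sqrt{\nu\kappa}=\delta^{(\beta-2)/2}p^{-1/2}\le\delta^{2\beta\eta}p^{-1/2}.$$
If $\nu\ge\kappa$, then $b=\delta^{-\eta}$ and
$$\nu b^{-k}+\kappa b^{\beta-k}\le\nu\delta^\eta+\delta^{\beta\eta}p^{-1/2}.$$
If $\nu<\kappa$, then $b=\delta^\eta$ and
$$\nu b^{-k}+\kappa b^{\beta-k}\le\delta^{\beta\eta}p^{-1/2}+\kappa\delta^{\eta(\beta-\ell)}.$$
Since $0<\beta-\ell\le1$, the lemma follows. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 1

For small $h_0$, we have $\gamma n/i^2\ge p^2$ for all $i\le K(h_1)$. The batch sizes therefore sum to at most $C\gamma n$. The iterates stay within distance 2 of $\theta^*$, so Lemma 1 applies.

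By that lemma and $\|\nabla\mu_s-\nabla\mu\|\le Cs^{\beta-1}$, the estimate in step $i$ is within $Cih_1^{\beta-1}$ of $\nabla\mu(x_i)$ in $L^2$. The exact projected gradient step is a $q$-contraction that fixes $\theta^*$. Hence
$$\|\hat\theta-\theta^*\|_{L^2}\le q^{K(h_1)}+Ch_1^{\beta-1}\sum_{i\ge1}iq^{i-1}\le Ch_1^{\beta-1}.\qquad∎$$

### C.2 Proof of Proposition 2

A retained term uses at most $Cm/\varrho^2$ evaluations. The terms of a tree with $V$ vertices therefore use at most $Cm\sum_{s\ge0}(1+s)^{V-1-2V}\le Cm$. The number of trees depends only on $\ell$.

Now sum Lemma 4 over the retained terms. Its first summand contributes at most
$$C\varepsilon\sum_{j\ge0}(1+j)^C2^{-j(\beta-2)}\le C\varepsilon.$$
In the other summands, half of the power of $\delta$ absorbs $\varrho^C$ and the number of terms. With Lemma 2, this gives
$$\mathsf E|\widehat G-G|\le Cr^2\bigl(\varepsilon+\nu\delta^{\eta/2}\bigr).$$
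Finally, $r^2\kappa=r^\beta$ and $r^2\nu=m^{-1/2}$. ∎

### C.3 Proof of Theorem 1

At least $n/2$ evaluations enter $\bar y$, so $\mathsf E|\bar y-\mu(\hat\theta)|\le Cn^{-1/2}$. Also
$$\hat\mu-\mu^*=\{\bar y-\mu(\hat\theta)\}-(\widehat G-G). \tag{C.1}$$
If $h>h_0$, then $G\le L/2$, while $\Delta$ is bounded below by a constant depending on $\gamma$. Both claims then follow from Markov's inequality.

Suppose $h\le h_0$, and let $\mathcal E=\{\|\hat\theta-\theta^*\|\le r\}$. Proposition 1 gives
$$\mathsf P(\mathcal E^c)\le C(h_1/h)^{2\beta-2}\le C\sqrt\gamma. \tag{C.2}$$
We have $r^2\le\gamma^{-2}\Delta$, so $G\le L\gamma^{-2}\Delta$ on $\mathcal E$.

Write $\delta^{\eta/2}=r^{2\eta'}$, where $\eta'\in(0,\frac12)$ is a constant. Proposition 2 gives
$$\mathsf E\bigl[|\widehat G-G|\mathbf 1_{\mathcal E}\bigr]\le C\gamma^{-\beta}\bigl(\Delta/\sqrt p+\Delta^{\beta/2}+\Delta^{\eta'}n^{-1/2}\bigr). \tag{C.3}$$
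Choose $\gamma$ so that (C.2) is at most $\alpha/2$, and apply Markov's inequality to (C.1) on $\mathcal E$. ∎

### C.4 Proof of Theorem 2

We may assume that $\gamma$ is small, since otherwise the bound is trivial. We have $1/n\le p^2/n\le\zeta<1$, and direct computation gives
$$\sqrt n\,\Delta/\sqrt p=\zeta^{(\beta-2)/(2\beta)},\qquad\sqrt n\,\Delta^{\beta/2}\le\zeta^{(\beta-2)/2},\qquad\Delta\le\zeta^{1/2}. \tag{C.4}$$
Choose $c_1\le1/5$ so small that $\zeta^{c_1}\le\gamma$ makes the right side of (C.3) at most $C\gamma/\sqrt n$. Then $h^{2\beta}\le\gamma^3$, so $h\le h_0$. By (C.2) and (C.3),
$$\mathsf P\{\sqrt n|\widehat G-G|>\sqrt\gamma\}\le C\sqrt\gamma.$$

Step 4 uses $n'\ge(1-C\gamma)n$ outputs, which are i.i.d. given $\hat\theta$. By the Berry–Esseen theorem, $\sqrt{n'}\{\bar y-\mu(\hat\theta)\}/\sigma(\hat\theta)$ is within $Cn^{-1/2}$ of $\mathcal N(0,1)$ in Kolmogorov distance. The von Bahr–Esseen inequality gives
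$$\mathsf E|\hat\sigma^2-\sigma^2(\hat\theta)|\le Cn^{-1/3}\le C\gamma.$$
Proposition 1 and A3 give
$$\mathsf E|\sigma(\hat\theta)-\sigma(\theta^*)|\le C(\zeta/\gamma)^{1/4}\le C\gamma.$$

So, outside an event of probability $C\sqrt\gamma$, each statistic in the theorem differs from the standardized average by a shift $O(\sqrt\gamma)$ and a factor $1+O(\sqrt\gamma)$. The result follows because $(1+|z|)\Phi'(z)$ is bounded. ∎

### C.5 Proofs of Theorems 3 and 4

**The family.** In this proof, let $h=(1\wedge p^2/n)^{1/(2\beta)}$. Then $\Delta=h^{2\beta-2}$ and $nh^2\le p^2/\Delta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\frac14]$ and zero on $[1,\infty)$. Put $\lambda_0=(\lambda+L)/2$ and $\varphi(\theta)=\theta\,\chi(\|\theta\|^2/h^2)$.

For $u\in\mathbb R$, $x\in\mathbb R^p$, $\omega\in[0,1]$ and $\rho\in(0,1]$, define
$$\mu(\theta)=u+\frac{\lambda_0}2\|\theta\|^2-\lambda_0\langle x,\varphi(\theta)\rangle-\omega c_0\rho^\beta\chi\bigl(\|\theta-x\|^2/\rho^2\bigr).$$
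The localized linear term is the one used for optimization by Zhang et al. (2026). The last term is a small well at the minimizer.

Every derivative of $\chi(\|z\|^2)$, and of $\langle e,z\rangle\chi(\|z\|^2)$ for a unit vector $e$, is bounded in operator norm independently of $p$. By scaling, for a small constant $c_0\le\frac14$, the function $\mu$ satisfies A1 whenever $\|x\|\le c_0h^{\beta-1}$. In that case $\nabla\mu(x)=0$, so $\theta^*=x$ and
$$\mu^*=u-\tfrac12\lambda_0\|x\|^2-\omega c_0\rho^\beta.$$
For other $x$, we let this formula define $\mu^*$.

Draw $u\sim\mathcal N(0,1)$ and $x\sim\mathcal N(0,\tau^2I)$ independently, with $\tau^2=c_0^2\Delta/(2p)$. The event $\|x\|\le c_0h^{\beta-1}$ has probability at least $\frac12$, and its probability tends to one as $p\to\infty$. Consequently, an event of probability at most $t$ under the prior has probability at most $2t$ for some instance satisfying A1.

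**The posterior when $\omega=0$.** The outputs are then affine in $(u,x)$ with Gaussian noise. After any number of adaptive evaluations, and given the method's random seed, the posterior is Gaussian. The $x$-block of its precision matrix is
$$\mathcal I=\tau^{-2}I+\lambda_0^2\sigma^{-2}\sum_t\varphi(\theta_t)\varphi(\theta_t)^{\mathsf T}.$$
Since $\|\varphi\|\le h$, we have $\operatorname{tr}\mathcal I\le Cp^2/\Delta$. The posterior covariance of $x$ dominates $\mathcal I^{-1}$. Hence at least $p/2$ of its eigenvalues are at least $s^2=c\Delta/p$, where we may take $c\le1$.

Given $x$ and all $n$ outputs, $u$ is Gaussian with variance $v_n=(1+n/\sigma^2)^{-1}$ and mean affine in $x$. For a standard normal $Z$ and real $A,B$,
$$\bigl|\mathsf Ee^{i(AZ^2+BZ)}\bigr|\le(1+4A^2)^{-1/4}.$$
Condition on the data, integrate out $u$, and diagonalize the posterior covariance of $x$. This gives
$$\bigl|\mathsf Ee^{it(\hat\mu-\mu^*)}\bigr|\le e^{-v_nt^2/2}(1+\lambda_0^2s^4t^2)^{-p/8}\le e^{-v_nt^2/2}\bigl(1+ct^2\Delta^2/p\bigr)^{-1/8}. \tag{C.5}$$

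Now set $\rho^2=ps^2/4$, which has order $\Delta$. Let $\theta$ be any point determined by the data so far. Project onto the leading $\lceil p/2\rceil$ posterior eigenvectors. A centered Gaussian gives a ball the most mass when the ball is centered, so
$$\mathsf P\{\|\theta-x\|\le\rho\}\le\mathsf P\{\chi^2_{\lceil p/2\rceil}\le p/4\}\le e^{-p/32}, \tag{C.6}$$
where $\chi^2_k$ denotes a chi-squared variable with $k$ degrees of freedom.

**Proof of Theorem 3(ii).** Apply (C.6) to the $n$ evaluated points and to $\hat\theta$, and use strong convexity.

**Proof of Theorem 3(i).** First take $\omega=0$. For a standard normal $Z$ and real $y$,
$$\mathbf 1\{|y|\le w\}\le e^{1/2}e^{-y^2/(2w^2)}=e^{1/2}\,\mathsf Ee^{iZy/w}.$$
Hence (C.5) yields
$$\mathsf P\{|\hat\mu-\mu^*|\le w\}\le e^{1/2}\,\mathsf E\Bigl[e^{-v_nZ^2/(2w^2)}\Bigl(1+\frac{cZ^2\Delta^2}{pw^2}\Bigr)^{-1/8}\Bigr].$$
The right side tends to zero, uniformly in $n$ and $p$, as $w/(n^{-1/2}+\Delta/\sqrt p)\to0$. This proves the claim when $\Delta^{\beta/2}\le\Delta/\sqrt p$. Since $\Delta^{\beta/2}\le\Delta$, it also proves the claim for $p\le p_0$, for any fixed $p_0$.

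In the remaining case, $p>p_0$ and $\Delta^{(\beta-2)/2}>p^{-1/2}$, which forces $n\le p^C$. Draw $\omega$ uniformly from $[0,1]$, independently of everything else. Couple the run with the run at $\omega=0$ that has the same $u$, $x$, noise and seed.

By (C.6), except with probability $ne^{-p/32}$, the latter run never evaluates a point within distance $\rho$ of $x$. The two runs then coincide. The output of the run at $\omega=0$, jointly with $(u,x)$, is independent of $\omega$. Therefore
$$\mathsf P\{|\hat\mu-\mu^*|\le w\}\le p^Ce^{-p/32}+\frac{2w}{c_0\rho^\beta}.$$
This is less than $(1-\alpha)/2$ when $p_0$ is large and $w$ is a small multiple of $\Delta^{\beta/2}$. Taking the larger of the two lower bounds proves (i). ∎

**Proof of Theorem 4.** Theorem 3(i) forces $p^2\le n$ for all large $n$, since otherwise $\psi_{n,p}\ge1$. Suppose $\zeta\ge\zeta_0>0$ along a subsequence. Then $p\to\infty$ along it, so the prior with $\omega=0$ satisfies A1 with probability tending to one. The uniform CLT therefore implies that, under this prior,
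$$\mathsf Ee^{i\sqrt n(\hat\mu-\mu^*)}\to e^{-\sigma^2/2}.$$
On the other hand, $nv_n\to\sigma^2$. By (C.4) and (C.5), the modulus of the left side has upper limit at most
$$e^{-\sigma^2/2}\bigl(1+c\,\zeta_0^{(\beta-2)/\beta}\bigr)^{-1/8}<e^{-\sigma^2/2}.$$
This is a contradiction, so $\zeta\to0$. ∎
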